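# Factoring the Inconsistent Label Sets of Metric Temporal Networks: A Square-Root Law for Monotone Formulas

Claude

*Autonomous unpublished manuscript*

## Abstract

A labeled temporal network records which sets of labeled metric constraints cannot hold together. The list of these sets can be exponentially long. We determine how far it can be shortened by factoring it into nested conjunctions and disjunctions of labels, that is, into a monotone formula. For networks with n time points, polynomially many constraints and arbitrary real bounds, the worst-case formula size is $2^{\tilde\Theta(\sqrt n)}$ and the worst-case monotone circuit depth is $\tilde\Theta(\sqrt n)$. The tilde hides powers of log n. The lower bound holds on networks of constant degree and pathwidth, whose depth we determine to be $\Theta(\sqrt n)$. The same bounds therefore describe the detection of a negative cycle in a variable subgraph of a fixed weighted graph. For polynomially bounded integer weights, the corresponding depth is $\Theta(\log^2 n)$.

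## 1. Introduction

There are two ways of reasoning on alternative metric constraints. The first selects some alternatives and runs a numerical algorithm on them (Dechter, Meiri & Pearl, 1991). The second performs the arithmetic in advance, and keeps only a logical description of the selections that fail. This paper studies the cost of the second.

Barber (2000) gives each disjunct a label and maintains the list of *Inconsistent-Label-Sets* (I-L-Sets), in the spirit of the nogoods of de Kleer (1986). He bounds the list by $O(l^e)$ for e constraints with l disjuncts each, and proposes the study of classes in which label sets are small. Related label systems are used in plan execution (Conrad & Williams, 2011) and in propositional encodings of difference constraints (Strichman, Seshia & Bryant, 2002).

A list is a disjunction of conjunctions, and its length may be due only to this format. It is natural to factor out common parts, to any depth. Two known results suggest that this might remove almost all of the cost.

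- With polynomially bounded integer lengths, repeated squaring gives depth $O(\log^2 n)$ on every graph. This is optimal (Karchmer & Wigderson, 1990).
- With arbitrary lengths, a chain of optional delays under a deadline defines a weighted threshold function. These functions also have depth $O(\log^2 n)$ (Beimel & Weinreb, 2006).

Thus, neither the graph nor the numbers are expensive alone. To my knowledge, no lower bound above $\Omega(\log^2 n)$ and no upper bound $o(n)$ has been published for their combination.

Strong monotone depth bounds are known for other problems, such as matching (Raz & Wigderson, 1992) and generation (Raz & McKenzie, 1999). Chen, Oliveira and Servedio (2017) show that binary weights are costly for monotone majority circuits of constant depth. Closest to our lower bound, de Rezende et al. (2020) separate monotone real formulas from monotone Boolean formulas. Their functions come from pebbling formulas, and their method is matrix rank.

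We prove the following results. Here N is the number of difference constraints, and ℓ ≤ n bounds the number of constraints needed to witness an inconsistency.

- **Upper bound.** Every network, with arbitrary real bounds, has monotone depth $O(\sqrt\ell\,\log^{3/2}N)$.
- **Lower bound.** There are explicit networks of constant degree and pathwidth with depth $\Theta(\sqrt N)$ and formula size $2^{\Theta(\sqrt N)}$.
- **Bounded label sets.** Let ℓ be sufficiently large and $N\ge\ell^2$, and let the bounds be integers of magnitude at most $N^{\sqrt\ell}$. The worst-case list then has size $N^{\Theta(\ell)}$, and the worst-case formula has size $N^{\Theta(\sqrt\ell)}$.

Section 2 fixes the model. Section 3 gives the factoring method. Section 4 constructs the hard networks, and Section 5 proves the lower bound. Section 6 draws the consequences for complexity, and Section 7 concludes.

## 2. Basic Concepts

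A *labeled network* has n time points and N ≥ 2 arcs, and no isolated point. An arc from p to p′ of *length* d stands for $t_{p'}-t_p\ge d$, or for $t_{p'}-t_p>d$ if it is *strict*. Parallel arcs are allowed. Each arc either carries a label or belongs to the *common context*. A set x of labels makes *active* the common arcs and the arcs whose labels lie in x.

**Definition 1 (*I-L-Sets*).** A label set x is an I-L-Set if its active constraints have no real solution. We write Inc(x) = 1 in this case, and Inc(x) = 0 otherwise. ◊

A simple cycle is *violating* if its length is positive, or if its length is zero and it has a strict arc. As is standard, Inc(x) = 1 iff some violating cycle is active. The network has *support length at most ℓ* if every I-L-Set activates a violating cycle with at most ℓ arcs. We can always take ℓ ≤ min(n, N).

An elemental constraint in Barber's model gives at most two arcs with the same label. Conversely, a labeled arc is one disjunct of the constraint $\{[d,\infty)_R,\ (-\infty,d)_{R'}\}$. Our lower bounds therefore apply to his model with two disjuncts per constraint. Note that Inc concerns only the assumed constraints. It does not ask whether a partial selection extends through other, undecided disjunctions.

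**Definition 2 (*Factored descriptions*).** A *monotone circuit* is built from labels, constants, and binary ∧ and ∨ gates. A *formula* is a circuit that is a tree, and its size is its number of leaves. The *depth* and the *formula size* of a network are the least depth of a monotone circuit for Inc and the least size of a monotone formula for Inc. ◊

Circuits may depend on the lengths in any way. Logarithms are to base 2. We use two published facts.

- **F1** (Wegener, 1983). A monotone formula of size s ≥ 2 has an equivalent monotone formula of depth O(log s). Conversely, depth h gives size at most $2^h$.
- **F2** (Ajtai, Komlós & Szemerédi, 1983). "At least t of these M inputs are true" has monotone depth O(log M).

**Example 1.** Each of 2r consecutive tasks may be delayed by one minute, and the deadline tolerates r minutes of delay. There are $\binom{2r}{r+1}$ minimal I-L-Sets. By F2, they have a factored description of polynomial size.

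## 3. Factoring the I-L-Sets

We first bound the numbers involved, and then show how to add them.

**Lemma 1.** All arcs can be made non-strict, with integer lengths of magnitude at most N!, without changing the violating cycles.

***Proof:*** Consider the linear system, in unknown lengths, which requires length at least 1 for violating cycles and at most 0 for the other simple cycles. It is solvable: add a small ε to each strict arc and rescale. Its coefficients and right-hand sides are 0 or 1.

Cramer's rule, applied to the equations of a minimal face, gives a solution whose entries are quotients of 0/1 determinants of order at most N, with a common denominator. Multiply this solution by the absolute value of the denominator. ◊

The second bound in the next lemma is the carry method of Beimel and Weinreb (2006), with the two parameters kept apart.

**Lemma 2.** Let M ≥ 2 Boolean inputs have nonnegative integer weights of total less than $2^h$, where h ≥ 2. For every integer T, "the true inputs weigh at least T" has monotone depth O(h). It also has monotone depth O(log h · log M).

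***Proof:*** For the first bound, repeat each input according to its weight and apply F2.

For the second, we may assume $0<T<2^h$. Add an input of weight $2^h-T$ that is always true. Let $n_i$ count the true inputs whose weight has bit i set. The carries
$$c_0=0,\qquad c_{i+1}=\lfloor (c_i+n_i)/2\rfloor$$
lie in [0, M+1], and the test succeeds iff $c_h\ge1$. This holds iff there are integers $c'_0=0,c'_1,\dots,c'_h=1$ in [0, M+1] with $n_i\ge 2c'_{i+1}-c'_i$ for all i, since these inequalities imply $c'_i\le c_i$.

Each inequality has depth O(log M) by F2. To express the existence of the sequence, take a disjunction over its middle value and recurse on both halves. There are O(log h) levels of recursion, each of depth O(log M). ◊

**Theorem 1.** A labeled network with N arcs and support length at most ℓ ≤ N has depth

i) $O(\sqrt\ell\,\log^{3/2}N)$, for arbitrary real lengths;

ii) $O(\sqrt\ell\,\log N+\log D)$, and also $O(\log(2\ell)\log(ND))$, for integer lengths of magnitude at most D ≥ 1.

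***Proof:*** In case (i), apply Lemma 1 and put D = N!. In case (ii), remove strictness by multiplying all lengths by N+1 and adding 1 to the strict arcs. This adds O(log N) to log D. Now Inc(x) = 1 iff some active closed walk has positive length, and a walk with at most ℓ arcs suffices.

Fix an integer 1 ≤ κ ≤ ℓ and let $r=\lceil\ell/\kappa\rceil$. Consider a tuple of points $p_1,\dots,p_r$, with $p_{r+1}=p_1$. Let $P_i$ be the set of walks from $p_i$ to $p_{i+1}$ with at most κ arcs. Then $|P_i|\le K=(N+1)^\kappa$. Discard the tuples for which some $P_i$ is empty.

Let $\lambda_{i,0}<\lambda_{i,1}<\cdots$ be the lengths that occur in $P_i$. Let $e_{i,t}$ say that some active walk of $P_i$ has length at least $\lambda_{i,t}$. Listing the walks computes $e_{i,t}$ in depth O(log K).

When all $e_{i,0}$ hold, the longest active concatenation of one walk from each $P_i$ has length
$$\sum_i\lambda_{i,0}+\sum_i\sum_{t\ge1}(\lambda_{i,t}-\lambda_{i,t-1})\,e_{i,t}.$$
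The coefficients of the $e_{i,t}$ are positive. Lemma 2 therefore tests whether this sum is at least 1, with M ≤ rK and $h=O(\log(2\ell D))$.

Conjoin this test with all $e_{i,0}$, and take the disjunction over the at most $(2N)^r$ tuples. The result computes Inc in depth
$$O\big(r\log N+\kappa\log N+\min\{h,\ \kappa\log N\log h\}\big).$$
The choice $\kappa=\lceil\sqrt\ell\rceil$ gives the first bound of (ii). In (i) we have log h = O(log N). If ℓ ≥ log N, choose $\kappa=\lceil\sqrt{\ell/\log N}\rceil$. Otherwise, list the violating cycles with at most ℓ arcs, which gives depth $O(\ell\log N)\le O(\sqrt\ell\log^{3/2}N)$.

The last bound is repeated squaring. Consider the predicates "an active walk from p to p′ with at most $2^i$ arcs has length t". Each is a disjunction, over a midpoint and a splitting of t, of conjunctions of two predicates of order i−1. Each of the O(log 2ℓ) orders costs depth O(log(ND)). ◊

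## 4. A Family of Labeled Networks

Let k ≥ 1, and let q ≥ 8 be a power of two. Put
$$m=10k,\qquad Q=4q,\qquad w=q^{16},\qquad T=(m+1)Q^{m+1}.$$
A *digit* is an element of {0, …, Q−1}.

### 4.1 Stages and Levels

The network 𝒩(k,q) consists of *stages* u = 0, …, m in series, followed by a balance chain and closed by a deadline.

- Stage u leads from a point $s_u$ to a point $s_{u+1}$. Between them lie layers j = m, m−1, …, 0, each a copy of [w] = {1, …, w}. We regard $s_u$ as layer m+1.
- For each point of layer j+1, each point of layer j and each digit d, there is an arc of length $dQ^j$ from the first point to the second, with its own label. These arcs form *level j*.
- Common arcs of length 0 lead from layer 0 to $s_{u+1}$.
- The *balance chain* starts at $s_{m+1}$ and has steps j = 0, …, 2m+1. Step j has one arc of length $dQ^j$ for each digit d, with its own label.
- A common arc of length −T leads from the end of the chain to $s_0$.

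All arcs are non-strict. Thus, Inc(x) = 1 iff some active path from $s_0$ to the end of the chain is longer than T.

The network has $N=\Theta(k^2q^{33})$ arcs, and $N\le500k^2q^{33}$. Its simple cycles have at most $155k^2$ arcs, and its lengths have magnitude less than $q^{44k}$. For fixed q, its degree and pathwidth are constant.

**Theorem 2.** The depth of 𝒩(k,q) is greater than k log q and is O(k log q). Its formula size is $q^{\Theta(k)}$.

The upper bound follows from the construction in Theorem 1, with the cutting points fixed at the $s_u$. Each piece has $q^{O(k)}$ paths, and h = O(k log q). The claim on size follows from the claim on depth by F1. The remainder of this section and Section 5 prove the lower bound on depth.

### 4.2 Two Kinds of Label Sets

A *cell* is a pair (u,j) of a stage and a level. For an array a of digits indexed by cells, write $\|a\|=\sum_{u,j}a_{uj}Q^j$. Note that ‖a‖ < T.

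A *route* chooses one point in each of the layers 0, …, m of a stage. A *marking* chooses exactly w/2 points in each of these layers, which are called *tight*. The other points of these layers are *slack*, and the entry point of the stage is always tight. Let Σ be the set of routes and Γ the set of markings.

Given an array a and a route $\sigma_u$ for each stage, let x(a,σ) be the label set of the following path. In stage u it follows $\sigma_u$ with the digits $a_{uj}$. In the balance chain it spells T+1−‖a‖ in base Q. Its length is T+1, so **x(a,σ) is an I-L-Set**.

Given an array b and a marking $c_u$ for each stage, let y(b,c) contain the balance arcs that spell T−‖b‖. At level j of stage u, let it contain:

- the tight-to-tight arcs with digit $b_{uj}$;
- the tight-to-slack arcs with digit less than $b_{uj}$;
- all slack-to-slack arcs.

An active path through stage u either copies the digits $b_{uj}$, or first departs from them with a smaller digit. Levels are traversed from the most significant one, so its length is at most $\sum_jb_{uj}Q^j$. Hence **y(b,c) is not an I-L-Set**.

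**Definition 3 (*Compatibility*).** For −1 ≤ j ≤ m, write $\sigma\sim_j c$ if the route σ is tight under the marking c in all layers above j, and slack in layers j, …, 0. ◊

Call stage u *clean* for x(a,σ) and y(b,c) if all labels of x in this stage belong to y. The next lemma is immediate from the three rules above.

**Lemma 3.** Suppose that $\sigma_u\sim_jc_u$, that $a_{ui}=b_{ui}$ for all i > j, and that either j = −1 or $a_{uj}<b_{uj}$. Then stage u is clean. ◊

### 4.3 Mixing of Routes and Markings

The *density* of a subset of a finite set is its relative size. Put $\rho=(w-1)^{-1/2}$. The next lemma is an instance of the tensorization of maximal correlation (Witsenhausen, 1975). Its bound does not depend on the number of layers.

**Lemma 4.** Let A ⊆ Σ and C ⊆ Γ have densities α and γ. For each j, the fraction e of the pairs $\sigma\sim_jc$ that lie in A×C satisfies
$$|e-\alpha\gamma|\le\rho\sqrt{\alpha\gamma}.$$
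In particular, if A×C contains no such pair, then $\alpha\gamma\le\rho^2$.

***Proof:*** Let f have mean zero on [w]. Its average over a uniformly random half of [w] has mean zero and variance $\mathbb E[f^2]/(w-1)$. Thus, averaging over the tight half of one layer preserves constants, and it maps mean-zero functions to mean-zero functions with operator norm ρ. The same holds for averaging over the slack half.

Averaging over $\{\sigma:\sigma\sim_jc\}$ is a tensor product of these operators. It therefore has norm at most ρ on the functions orthogonal to the constants. Apply it to $1_A-\alpha$ and take the inner product with $1_C$. ◊

## 5. The Lower Bound Process

Fix a monotone circuit for 𝒩(k,q). We descend from its output, as in the game of Karchmer and Wigderson (1990), keeping many pairs x, y for which all labels of x∖y lie in one *hot* stage. After every log q gates, we exchange digits between two stages so that the hot stage becomes clean and another becomes hot.

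When the circuit obstructs a stage or a level, giving up that stage or level increases a density. This accounting by projection follows Raz and McKenzie (1999). The exchange of digits is a form of the classical fooling-set argument for equality.

### 5.1 Configurations and Views

We identify x(a,σ) and y(b,c) with their parameters.

**Definition 4 (*Configurations*).** A configuration has a gate g, a set X of pairs (a,σ), a set Y of pairs (b,c), and a level J. Each cell is *open* or *closed*. One stage is *hot*, and every other stage is *fresh* or *closed*. We require:

- **C1.** The gate g is 1 on X and 0 on Y.
- **C2.** For some integer S, the closed cells contribute S+1 to ‖a‖ throughout X, and S to ‖b‖ throughout Y.
- **C3.** All cells of fresh stages, and all cells above level J, are open.
- **C4.** Each closed stage u has an index j ≥ −1 above which all its cells are open. Throughout X×Y we have $\sigma_u\sim_jc_u$ and, if j ≥ 0, also $a_{uj}<b_{uj}$. ◊

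**Definition 5 (*Views*).** A view assigns a digit to each open cell, and a pair $\sigma_v\sim_{-1}c_v$ to each fresh stage v. An element of X *matches* the view if it has these digits and routes. An element of Y matches it if it has these digits and markings. ◊

Densities of sets of views are always taken in the current set of all views.

**Lemma 5.** If x ∈ X and y ∈ Y match the same view, then all labels of x∖y lie in the hot stage.

***Proof:*** Fresh and closed stages are clean by C3, C4 and Lemma 3. By C2, ‖a‖ = ‖b‖+1, so x and y have the same balance arcs. ◊

For a view z, let A(z) be the set of hot-stage routes of the elements of X that match z. Let C(z) be the set of hot-stage markings of the elements of Y that match z. A set Z of views is *viable* if one of the following holds:

- for all z ∈ Z, the densities of A(z) and C(z) are at least $q^{-3}$ and $q^{-7}$, respectively;
- for all z ∈ Z, they are at least $q^{-7}$ and $q^{-3}$, respectively.

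Initially, g is the output gate, stage 0 is hot, all other stages are fresh, and J = 0. Only the cell (0,0) is closed. The set X consists of all pairs with $a_{00}=1$, and Y of all pairs with $b_{00}=0$. The set Z of all views is viable, and it has density 1.

### 5.2 One Round

A round starts from a configuration with hot stage u and a nonempty viable set Z. We describe it for the first alternative of viability. The second is treated at the end. Throughout, ζ denotes the current density of Z. Section 5.3 shows that stages and levels do not run out.

**Step 1: Descent.** Suppose g = g′ ∨ g″. Both gates are 0 on Y, and X is covered by the two subsets on which they are 1. For each z ∈ Z, one of these subsets retains at least half of A(z). One choice works for at least half of Z. Move to that gate, and restrict X and Z accordingly.

At an ∧ gate, do the same with Y and C(z). At an input, do nothing. Perform this operation log q times.

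The density of Z falls by a factor of at most q. Every remaining view has A(z) of density at least $q^{-4}$, and C(z) of density at least $q^{-8}$.

**Step 2: Choice of the next stage.** Take a fresh stage v, and write views as $(z',\sigma_v,c_v)$. For each z′, consider the pairs $(\sigma_v,c_v)$ that complete it to a member of Z. Let e(z′) be their density among all pairs related by $\sim_{-1}$. Let α(z′) and γ(z′) be the densities of their projections on Σ and Γ. For uniform z′, we have $\mathbb E\,e=\zeta$.

Suppose that $\mathbb E\,\alpha>q\zeta$. Then some route σ* lies in the projection for a set of z′ of density greater than qζ. Make this set the new Z. Restrict X by $\sigma_v=\sigma^*$ and Y by $\sigma^*\sim_{-1}c_v$, and close v with index −1.

Each new view comes from an old view $(z',\sigma^*,c_v)$, all of whose matching elements survive. The bounds on A and C therefore persist. We call this operation a *skip*. If $\mathbb E\,\gamma>q\zeta$, we skip v in the same way by fixing a marking. After a skip, restart Step 2.

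Otherwise, $\mathbb E(\alpha+\gamma)\le2q\zeta$. By Lemma 4,
$$e\le\alpha\gamma+\rho\sqrt{\alpha\gamma}\le(\min\{\alpha,\gamma\}+\rho)(\alpha+\gamma).$$
Since $\rho\le q^{-2}$, the z′ with $\min\{\alpha,\gamma\}<q^{-2}$ contribute at most $2q^{-2}\cdot2q\zeta\le\zeta/2$ to $\mathbb E\,e$. As e ≤ 1, the other z′ have density at least ζ/2. Make them the new Z.

For the rest of the round, both u and v are hot, and views give no route or marking for either. Let $A(z,\sigma_v)$ be the set of routes in stage u of the elements of X that match z and have route $\sigma_v$ in stage v. Define $C(z,c_v)$ similarly from Y. Every z ∈ Z has two properties:

- **PX.** For at least a fraction $q^{-2}$ of the routes $\sigma_v$, the set $A(z,\sigma_v)$ has density at least $q^{-4}$.
- **PY.** For at least a fraction $q^{-2}$ of the markings $c_v$, the set $C(z,c_v)$ has density at least $q^{-8}$.

PX refers only to X, and PY only to Y. The next step uses this separation.

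**Step 3: Choice of the level.** Let j = J+1. The cells (u,j) and (v,j) are open. Write views as (z′,d,d′), where d and d′ are the digits of these two cells. For 0 ≤ s ≤ 2Q−2, put
$$\Phi_s(z')=\{d:(z',d,s-d)\in Z\}.$$

Suppose that, for some s, the z′ with $\Phi_s(z')\ne\emptyset$ have density greater than qζ. Make them the new Z. Restrict X and Y to the elements whose digits in the two cells sum to s. Close both cells and set J = j. Conditions C1–C4 persist, and so do PX and PY. This operation is also a *skip*, and we restart Step 3.

Otherwise,
$$\mathbb E\sum_s|\Phi_s|=Q^2\zeta,\qquad \mathbb E\,\#\{s:\Phi_s\neq\emptyset\}\le2Qq\zeta=Q^2\zeta/2.$$
Say that (s,θ) *splits* z′ if θ is an element of $\Phi_s(z')$ other than its largest. The expected number of splitting pairs is at least $Q^2\zeta/2$. There are at most $Q^2$ candidates, since θ and s−θ are digits. Hence some (s,θ) splits a set of z′ of density at least ζ/2. Make this set the new Z, and restrict

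- X by $a_{uj}=\theta$ and $a_{vj}=s-\theta$;
- Y by $b_{uj}>\theta$ and $b_{uj}+b_{vj}=s$.

Close both cells and set J = j. A new view z′ inherits PX from the old view (z′,θ,s−θ). It inherits PY from an old view (z′,d,s−d) with d > θ. Condition C2 persists because both sides add $sQ^j$. We now have $a_{uj}<b_{uj}$ throughout X×Y.

**Step 4: Closing the old stage.** Choose a route σ* uniformly at random. Restrict X by $\sigma_u=\sigma^*$ and Y by $\sigma^*\sim_jc_u$. Close u with index j, so that v is the only hot stage. Condition C4 holds for u by Step 3.

Fix z ∈ Z. Its new set A(z) is $\{\sigma_v:\sigma^*\in A(z,\sigma_v)\}$. By PX, the expected density of this set is at least $q^{-6}$. Its density is therefore at least $q^{-7}$ with probability at least $q^{-6}-q^{-7}\ge2q^{-7}$.

Now take a marking $c_v$ supplied by PY. It fails to lie in the new set C(z) only if σ* is related by $\sim_j$ to no member of $C(z,c_v)$. By Lemma 4, this has probability at most $\rho^2q^8$. By Markov's inequality, more than half of these markings fail with probability at most $2\rho^2q^8\le q^{-7}$. Outside this event, C(z) has density at least $q^{-2}/2\ge q^{-3}$.

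Both bounds thus hold with probability at least $q^{-7}$. Fix σ* for which they hold on at least a fraction $q^{-7}$ of Z, and keep those views. The new Z is viable, under the second alternative.

If the round starts from the second alternative, the numbers $q^{-4}$ and $q^{-8}$ are exchanged in Steps 1–3, and nothing else changes there. In Step 4, choose a random marking c* instead, and restrict Y by $c_u=c^*$ and X by $\sigma_u\sim_jc^*$. Lemma 4 is symmetric in α and γ, so the same calculation gives the first alternative.

### 5.3 Properties of the Process

**Lemma 6.** The process completes k rounds.

***Proof:*** Apart from skips, a round divides the density of Z by at most $q\cdot2\cdot2\cdot q^7\le q^9$. Each skip multiplies it by more than q. The density starts at 1 and never exceeds 1, so at most 9k skips occur in the first k rounds.

Each skip uses one stage or one level. Each round uses one further stage and one further level. Whenever a stage or a level is requested, at most 9k+k−1 < m of that kind have been used, and m were initially available. ◊

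***Proof of the lower bound in Theorem 2:*** Suppose the circuit has depth at most k log q. After Step 1 of round k, the gate g is an input. It is not a constant, since X and Y are nonempty. It is therefore a label R that belongs to every x ∈ X and to no y ∈ Y.

At this moment some view is matched from both X and Y. By Lemma 5, R lies in the hot stage u.

Steps 2–4 leave g unchanged and end with a nonempty viable set of views. By Lemma 5 again, R lies in the new hot stage v ≠ u. Distinct stages have disjoint labels, which is a contradiction. ◊

## 6. Analysis of Complexity

### 6.1 Number of Time Points and Precision

**Theorem 3.** Consider labeled networks with at most n time points and at most $n^c$ arcs, for a fixed c ≥ 1.

i) For arbitrary real lengths, the worst-case depth is $\Omega(\sqrt n)$ and $O(\sqrt n\log^{3/2}n)$. The same bounds hold for the logarithm of the worst-case formula size.

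ii) For integer lengths of at most β bits, the worst-case depth is $\Omega(\min\{\beta,\sqrt n\})$ and $O(\min\{\beta,\sqrt n\}\log^2n)$.

The lower bounds hold on networks of constant degree and pathwidth.

***Proof:*** The upper bounds follow from Theorem 1. The network 𝒩(k,8) has $O(k^2)$ points and arcs, and lengths of O(k) bits. Apply Theorem 2 with k a sufficiently small constant multiple of $\sqrt n$, or of $\min\{\beta,\sqrt n\}$. If this makes k less than 1, the lower bound is trivial. Fact F1 transfers the bounds to formula size. ◊

Thus, up to logarithmic factors, each bit of precision costs one unit of depth until there are √n bits. Further precision costs nothing more.

### 6.2 Bounded Label Sets

**Theorem 4.** Let ℓ be sufficiently large and $N\ge\ell^2$. Consider networks with at most N arcs, support length at most ℓ, and integer lengths of magnitude at most $N^{\sqrt\ell}$. The largest number of minimal I-L-Sets is $N^{\Theta(\ell)}$, and the largest formula size is $N^{\Theta(\sqrt\ell)}$.

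***Proof:*** There are at most $(N+1)^\ell$ cycles with at most ℓ arcs, and Theorem 1(ii) bounds the formula size.

For the lower bounds, take $k=\lfloor\sqrt\ell/20\rfloor$, and let q be the largest power of two with $500k^2q^{33}\le N$. Then q ≥ 8 and $q=N^{\Omega(1)}$, and 𝒩(k,q) belongs to the class. Its formula size is $N^{\Omega(\sqrt\ell)}$ by Theorem 2. The sets x(a,σ) are distinct minimal I-L-Sets, and there are at least $w^{(m+1)^2}=N^{\Omega(\ell)}$ of them. ◊

### 6.3 Propagation with Auxiliary Labels

Auxiliary labels allow subexpressions to be shared. The depth bound still limits the speed of propagation. In one *parallel round* of unit propagation, all clauses that are currently unit fire together.

**Theorem 5.** Let Ψ be a CNF formula of total length s ≥ 2, over the labels of 𝒩(k,8) and any auxiliary variables. Suppose that, for every label set x, asserting x produces a conflict within t ≥ 1 parallel rounds iff x is an I-L-Set. Then $t\log s=\Omega(\sqrt N)$, where N is the number of arcs.

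***Proof:*** We use the simulation of Bessiere, Katsirelos, Narodytska and Walsh (2009). For each literal and each i, introduce a signal stating that the literal has been derived within i rounds. It is a disjunction of conjunctions of signals for round i−1, and so adds depth O(log s). A conflict is recognized in the same way. This gives a monotone circuit for Inc of depth O(t log s), and Theorem 2 applies. ◊

## 7. Conclusions

Factoring a list of I-L-Sets replaces its worst-case exponent by the square root of that exponent, up to logarithmic factors, and no monotone formula does better in general. The obstruction needs both alternative paths and large numbers, but it already appears at constant degree and pathwidth.

The exponent is determined up to a constant factor for the networks 𝒩(k,q) and for the classes of Theorem 4. For arbitrary real lengths, a factor $\log^{3/2}n$ remains between the bounds of Theorem 3. Our lower bounds concern monotone formula size and depth. They do not restrict the size of deep circuits, or of representations that use negation. The width $8^{16}$ was not optimized, and the least width that forces depth $\Omega(\sqrt n)$ remains to be found.
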